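# A SHORT CONVERGENCE PROOF FOR INEXACT BUNDLE METHODS WITH BOUNDED APPROXIMATE *P*-EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of a convex probabilistically constrained problem can be solved by a proximal bundle method that computes *p*-efficient points only approximately. Van Ackooij, Berge, de Oliveira and Sagastizábal derive primal and dual convergence of this method, up to the oracle error, from a general theory of inexact oracles. We give a short, self-contained proof based on one inequality for the aggregate linearization. As in their work, the decision set is compact, there is a Slater point, the models lie above the dual function and the oracle errors are bounded. We make two further provisos explicit. First, the computed points must stay bounded, unless cuts are never discarded at null steps. Second, the error attached to a dual limit point is measured along the subsequence converging to it. Examples show that the theorem is false if either proviso is omitted.

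**Key words.** Probabilistic constraints, *p*-efficient points, Bundle methods, Inexact oracles, Primal recovery

**AMS subject classifications.** 49M29, 65K05, 90C15, 90C25

## 1. Introduction.

A decision fixed before a random demand or inflow is known can often be required to work only with a prescribed reliability [12]. When randomness is confined to the right-hand side, the requirement reads

$$\mathbb P[g(x)\ge\xi]\ge p, \tag{1.1}$$

for a mapping $g:\mathbb R^n\to\mathbb R^m$, a random vector $\xi$ and a level $p\in(0,1]$. Equivalently, $g(x)$ must belong to

$$\mathcal Z:=\{v\in\mathbb R^m:\ \mathbb P[\xi\le v]\ge p\}.$$

The componentwise minimal elements of $\mathcal Z$ are the *p-efficient points*. We denote their set by $\mathcal V$.

Dual methods generate these points one at a time, each by an expensive minimization over $\mathcal Z$; see [3, 4]. In [1] this minimization is carried out inexactly, inside a proximal bundle method with the noise attenuation of [7, 8]. The main result, [1, Thm. 4.1], says that primal and dual limit points are optimal up to the asymptotic oracle error. Its proof combines a lemma on optimality certificates with a translation into the framework of [11], from which the convergence arguments are imported.

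The closest self-contained analysis we know is Kiwiel's [8]. It controls an optimality measure through a sequence of lemmas, which bound the trial points, drive the linearization errors to zero, and sum a series weighted by the stepsizes. Primal recovery is then developed separately, in the manner of [6]. The recent analyses [5, 9, 10] assume an exact oracle.

Our proof keeps from [8, 11] the division into serious, noise and null steps. It also keeps the classical monotonicity of the subproblem value at null steps, for which see [2] and [10, Lem. 2]. The simplification lies in dispensing with the intermediate results. One inequality, (3.2) below, is used three times:

- at the center, where it controls the noise;
- at the next trial point, where it controls the null steps;
- in the limit, where it gives primal feasibility, primal optimality and dual optimality together.

No approximate subdifferentials, bounds on trial points, bounds on the number of active cuts, or duality theorems are needed.

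Read literally, [1, Thm. 4.1] is false in two respects, so we prove it with two provisos.

1. We assume that the approximate *p*-efficient points returned by the oracle form a bounded sequence. This holds whenever the dual function is finite on all of $\mathbb R^m$, which is the standing assumption of [11]. The assumption can be removed if no cut is discarded at null steps, but not in general.
2. In the dual estimate, the lower limit of the errors is taken along the subsequence that defines the limit point. It cannot in general be taken along the whole sequence. The primal estimate needs no such change.

Section 2 describes the problem, the oracle and the models. Section 3 contains the algorithm and the whole convergence proof. Section 4, on which that proof does not depend, examines the two provisos.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean, and vector inequalities hold componentwise. Statement numbers in [1] refer to the preprint.

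## 2. The problem and background material.

We use the setting of [1], expressed through the Lagrangian.

### 2.1. Standing assumptions.

The function $c:\mathbb R^n\to\mathbb R$ is convex, the mapping $g$ is concave, and $X\subset\mathbb R^n$ is nonempty, convex and compact. The set $\mathcal Z$ is nonempty, closed, convex and bounded below, as it is for the distributions in [1, Sec. 2.1]. Minimizing $c$ over $X$ subject to (1.1) amounts to

$$c^*:=\min\{c(x):\ g(x)\ge v,\ (x,v)\in X\times\mathcal Z\}. \tag{2.1}$$

We assume the Slater condition

$$g(x^s)>v^s\quad\text{for some }(x^s,v^s)\in X\times\mathcal Z. \tag{2.2}$$

For $z=(x,v)$ and $u\ge0$, the Lagrangian and the dual function are

$$\mathcal L(z,u):=c(x)+\langle u,v-g(x)\rangle,\qquad \varphi(u):=\inf_{z\in X\times\mathcal Z}\mathcal L(z,u).$$

The dual problem is to maximize $\varphi$ over $\mathbb R^m_+$. Directly from the definition, $\varphi$ is upper semicontinuous, satisfies $\varphi\le c^*$, and is bounded below on bounded subsets of $\mathbb R^m_+$.

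### 2.2. Oracle and models.

Called at $u^j\ge0$, the oracle returns a pair $z^j=(x^j,v^j)\in X\times\operatorname{conv}\mathcal V$. This pair defines the *cut* $L^j:=\mathcal L(z^j,\cdot)\ge\varphi$ and the approximate value $\varphi_{u^j}:=L^j(u^j)$. The errors are uniformly bounded:

$$\varphi_{u^j}\le\varphi(u^j)+\eta_{u^j},\qquad 0\le\eta_{u^j}\le\eta. \tag{2.3}$$

Our first proviso is that

$$\text{the sequence }\{v^j\}\text{ is bounded.} \tag{2.4}$$

This is automatic if $\mathcal V$ is bounded, which is exactly the case in which $\inf_{v\in\mathcal V}\langle u,v\rangle$ is finite for every $u\in\mathbb R^m$. Since $X$ is compact, (2.4) gives the cuts a common Lipschitz constant $C$.

A *model* is a concave function $M^k:\mathbb R^m\to\mathbb R$ with $M^k\ge\varphi$ on $\mathbb R^m_+$. Given a center $\hat u^k\ge0$ and a stepsize $t_k>0$, set

$$u^{k+1}:=\arg\max_{u\ge0}\Big\{M^k(u)-\frac{|u-\hat u^k|^2}{2t_k}\Big\},\qquad \hat s^k:=\frac{u^{k+1}-\hat u^k}{t_k}. \tag{2.5}$$

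The optimality condition for (2.5) provides the *aggregate linearization*. This is an affine function $A^k\ge M^k$ such that

$$A^k(u^{k+1})=M^k(u^{k+1}),\qquad \langle\nabla A^k-\hat s^k,\,u-u^{k+1}\rangle\le0\quad\text{for all }u\ge0. \tag{2.6}$$

The primal results concern pairs $\hat z^{k+1}=(\hat x^{k+1},\hat v^{k+1})\in X\times\mathcal Z$ satisfying

$$\mathcal L(\hat z^{k+1},u)\le A^k(u)\quad\text{for all }u\ge0. \tag{2.7}$$

*Example 2.1 (The three models in [1]).* Each model has the form $M^k=\min_{z\in S^k}\mathcal L(z,\cdot)$. For sets $B^k,\tilde B^k$ of past indices, the *aggregate*, *disaggregate* and *partially exact* models take for $S^k$, respectively,

$$\{z^j\}_{j\in B^k},\qquad \{x^j\}_{j\in B^k}\times\{v^j\}_{j\in\tilde B^k},\qquad X\times\{v^j\}_{j\in\tilde B^k}.$$

In each case $A^k$ is a convex combination of functions $\mathcal L(z,\cdot)$ with $z\in S^k$. The primal pair of [1, Eq. (3.12)] is the same combination of the points $z$. Thus (2.7) follows from the convexity of $\mathcal L(\cdot,u)$ for $u\ge0$. If the bundle is compressed, $A^k$ (or each of its two parts) is stored together with $\hat z^{k+1}$, and (2.7) persists by induction. □

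## 3. Convergence with inexact oracles.

We first record the basic inequality, then state the method and prove the theorem.

### 3.1. One inequality and the algorithm.

Write $f_k:=\varphi_{\hat u^k}$ for the oracle value at the center. The predicted increase, the aggregate gap and the Fenchel measure are

$$\delta^k:=M^k(u^{k+1})-f_k,\qquad \hat e_k:=\delta^k-t_k|\hat s^k|^2,\qquad \phi_k:=\hat e_k-\langle\hat s^k,\hat u^k\rangle. \tag{3.1}$$

**LEMMA 3.1** (Basic inequality). *For all $u\ge0$,*

$$\varphi(u)\le A^k(u)\le f_k+\delta^k+\langle\hat s^k,u-u^{k+1}\rangle=f_k+\phi_k+\langle\hat s^k,u\rangle. \tag{3.2}$$

*In particular, $\hat e_k\ge-\eta_{\hat u^k}\ge-\eta$.*

*Proof.* We have $\varphi\le M^k\le A^k$. The second inequality is (2.6), and the equality follows from (3.1). Taking $u=\hat u^k$ gives $\hat e_k\ge\varphi(\hat u^k)-f_k$, so (2.3) yields the last claim. □

The following is [1, Algorithm 2] with zero stopping tolerances.

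**Algorithm 1** (Proximal bundle method with noise attenuation)

- **Step 0: initialization.** Fix $\kappa,\beta\in(0,1)$, $t_1\ge t_{\rm low}>0$ and a model $M^1$. Call the oracle at some $u^1\ge0$. Put $\hat u^1=u^1$ and $k=1$.
- **Step 1: trial point.** Solve (2.5) and compute the quantities (3.1).
- **Step 2: noise test.** If $\hat e_k<-\beta t_k|\hat s^k|^2$ (*noise step*), keep the center and the model, put $t_{k+1}=10t_k$, and go to Step 6.
- **Step 3: stopping test.** Stop if $\hat s^k=0$ and $\phi_k\le0$.
- **Step 4: ascent test.** Call the oracle at $u^{k+1}$.
  - If $\varphi_{u^{k+1}}\ge f_k+\kappa\delta^k$ (*serious step*), put $\hat u^{k+1}=u^{k+1}$ and take any $t_{k+1}\ge t_{\rm low}$.
  - Otherwise (*null step*), keep the center and take $t_{k+1}\in[t_{\rm low},t_k]$. If a noise step has occurred at this center, take $t_{k+1}=t_k$.
- **Step 5: model.** Take any model with $M^{k+1}\le\min\{A^k,L^{k+1}\}$.
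- **Step 6: loop.** Increase $k$ by one and return to Step 1.

As in [1], primal convergence is asserted along an index set $K^\infty$. It consists of the serious steps, if there are infinitely many. Failing that, it consists of the noise steps, if there are infinitely many. In the remaining case it consists of the null steps. If the algorithm stops, we regard its last iteration as repeated forever and let $K^\infty$ be the set of these repetitions.

### 3.2. The convergence theorem.

**THEOREM 3.2** (Primal and dual convergence). *Let the assumptions of Section 2.1 hold, and run Algorithm 1 with an oracle satisfying (2.3) and (2.4). Put $\eta^\infty:=\liminf_{k\to\infty}\eta_{\hat u^k}$.*

*(i) Along $K^\infty$ we have $\hat s^k\to0$ and $\limsup\phi_k\le0$.*

*(ii) Any primal pairs satisfying (2.7), such as those in Example 2.1, are bounded along $K^\infty$. Every limit point $(\hat x^\infty,\hat v^\infty)$ of $\{\hat z^{k+1}\}_{k\in K^\infty}$ is feasible in (2.1), and*

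$$c(\hat x^\infty)\le c^*+\eta^\infty.$$

*(iii) The centers are bounded. If $\hat u^k\to\hat u^\infty$ along an infinite index set $J$, then*

$$\varphi(u)\le\varphi(\hat u^\infty)+\liminf_{k\in J}\eta_{\hat u^k}\quad\text{for all }u\ge0.$$

*Proof.* At every serious or null step, the test in Step 2 and (3.1) give

$$\delta^k\ge(1-\beta)\,t_{\rm low}|\hat s^k|^2\quad\text{and}\quad\delta^k\ge\hat e_k. \tag{3.3}$$

Hence $\{f_k\}$ is nondecreasing, and

$$f_1\le f_k\le\varphi(\hat u^k)+\eta\le c(x^s)+\eta-\langle\hat u^k,\,g(x^s)-v^s\rangle .$$

By (2.2), the centers are bounded and $f_k$ tends to a finite limit $f_\infty$.

For (i) it is therefore enough to show that $\hat s^k\to0$ and $\limsup\hat e_k\le0$ along $K^\infty$. This is clear if the algorithm stops. If $K^\infty$ consists of serious or of null steps, it follows from (3.3) once we know that $\delta^k\to0$ along $K^\infty$.

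*Serious steps.* Here $0\le\kappa\delta^k\le f_{k+1}-f_k\to0$.

*Noise steps.* The center is eventually fixed. After the first noise step at that center, $t_k$ never decreases and is multiplied by ten infinitely often, so $t_k\to\infty$. For $k\in K^\infty$, Step 2 and Lemma 3.1 give $\hat e_k<0$ and $\beta t_k|\hat s^k|^2<-\hat e_k\le\eta$. Thus $\hat s^k\to0$ along $K^\infty$.

*Null steps.* For large $k$ every step is null, the center $\hat u$ and its value are fixed, and $t_{k+1}\le t_k$. Put $\Delta^k:=u^{k+2}-u^{k+1}$ and evaluate the two inequalities of Step 5 at $u^{k+2}$. Using (3.2) for $A^k$, and the failed ascent test for $L^{k+1}$, we obtain

$$\delta^{k+1}\le\delta^k+\langle\hat s^k,\Delta^k\rangle\qquad\text{and}\qquad\delta^{k+1}\le\kappa\delta^k+C|\Delta^k|. \tag{3.4}$$

Let $w_k:=\delta^k-|u^{k+1}-\hat u|^2/(2t_k)$, so that $w_k\ge\hat e_k\ge-\eta$. Since $u^{k+2}-\hat u=t_k\hat s^k+\Delta^k$ and $t_{k+1}\le t_k$, the first inequality in (3.4) gives

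$$w_{k+1}\le\delta^{k+1}-\frac{|t_k\hat s^k+\Delta^k|^2}{2t_k}\le w_k-\frac{|\Delta^k|^2}{2t_k}. \tag{3.5}$$

As $w_k$ is bounded below and $t_k$ is bounded above, $\Delta^k\to0$. The second inequality in (3.4), with $\kappa<1$ and $\delta^k\ge0$, now forces $\delta^k\to0$. This proves (i).

Passing to the limit in (3.2), we get

$$\varphi(u)\le\limsup_{k\in K^\infty}A^k(u)\le f_\infty\quad\text{for all }u\ge0. \tag{3.6}$$

For (ii), combine (2.7) and (3.6) at $u=(1,\dots,1)$. Since $X$ is compact, this bounds $\sum_i\hat v_i^{k+1}$ from above along $K^\infty$. Since $\mathcal Z$ is bounded below, the pairs are bounded. Any limit point lies in $X\times\mathcal Z$ and satisfies

$$c(\hat x^\infty)+\langle u,\hat v^\infty-g(\hat x^\infty)\rangle\le f_\infty\quad\text{for all }u\ge0 .$$

This says precisely that $\hat v^\infty\le g(\hat x^\infty)$ and $c(\hat x^\infty)\le f_\infty$.

Finally, recall that $f_k\le\varphi(\hat u^k)+\eta_{\hat u^k}$. Together with $\varphi\le c^*$, this gives $f_\infty\le c^*+\eta^\infty$ and completes (ii). Together with the upper semicontinuity of $\varphi$, it gives $f_\infty\le\varphi(\hat u^\infty)+\liminf_{k\in J}\eta_{\hat u^k}$. By (3.6), this proves (iii). □

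*Remark 3.1 (The dual error and exact serious steps).* Since the centers are bounded, (iii) holds with error $\eta^\infty$ for at least one limit point. It does so for all limit points if the centers converge or if $\{\eta_{\hat u^k}\}$ converges. The latter case includes every exact or asymptotically exact variant in [1].

If $\eta_{\hat u^k}\equiv0$, then $\hat e_k\ge0$ by Lemma 3.1 and no noise step occurs. Theorem 3.2 then gives [1, Thm. 3.2], again under (2.4). □

*Remark 3.2 (Without a Slater point).* Suppose only that (2.1) is feasible. Then $f_k\le c^*+\eta$ still holds, and the proof is unchanged if the centers are bounded.

If they are unbounded, infinitely many serious steps satisfy $|u^{k+1}|\ge|\hat u^k|$. Let $K^\infty$ consist of these steps. At such a step $\langle\hat s^k,u^{k+1}\rangle\ge0$ by the Cauchy–Schwarz inequality, so

$$\phi_k=\delta^k-\langle\hat s^k,u^{k+1}\rangle\le\delta^k\to0 .$$

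Thus (i), (ii) and the inequality in (iii) remain true for this $K^\infty$. The observation replaces the summation over serious steps in [8]. It is related to the usual cost estimate for augmented Lagrangians, recalled in [9, Thm. 1]. □

## 4. On the two provisos.

We now show that neither departure from the wording of [1, Thm. 4.1] can simply be omitted.

### 4.1. Unbounded approximate *p*-efficient points.

Condition (2.4) was used only in the second inequality of (3.4). It therefore matters only for runs that end in null steps. Even then it is superfluous if cuts are kept, as in the experiments of [1]. The argument adapts the one behind the semicontinuity of convex functions on polyhedra [13, Thm. 10.2].

**PROPOSITION 4.1** (Full bundles). *Theorem 3.2 holds without (2.4) if $M^{k+1}\le M^k$ after every null step.*

*Proof.* We must show that $\delta^k\to0$ when all steps are eventually null. Let $f$ be the final value of $f_k$. For large $k$ and all $j>k$ we have $M^j\le\min\{A^k,L^{k+1}\}$ and $t_j\le t_k$. The computation leading to (3.5), with $u^{j+1}$ in place of $u^{k+2}$, gives

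$$|u^{j+1}-u^{k+1}|^2\le2t_k(w_k-w_j).$$

Hence $u^k$ converges to some $\bar u\ge0$. Since $w_k$ converges and $t_k$ has a positive limit, $\delta^k$ converges to some $\bar\delta\ge0$. Letting $j\to\infty$ in $L^{k+1}(u^{j+1})\ge f+\delta^j$ gives $L^{k+1}(\bar u)\ge f+\bar\delta$.

Let $b$ be a lower bound for $\varphi$ on $\{u\ge0:|u-\bar u|\le1\}$, and fix $\lambda\in(0,1)$. For large $k$ this set contains $r^k:=(u^{k+1}-\lambda\bar u)/(1-\lambda)$. Therefore

$$f+\kappa\delta^k>L^{k+1}(u^{k+1})=\lambda L^{k+1}(\bar u)+(1-\lambda)L^{k+1}(r^k)\ge\lambda(f+\bar\delta)+(1-\lambda)b .$$

Let $k\to\infty$ and then $\lambda\to1$. We obtain $\kappa\bar\delta\ge\bar\delta$, so $\bar\delta=0$. □

If cuts may be discarded, the method can stall, even when the value at the center is exact.

*Example 4.1 (An infeasible primal limit).* Let $\xi$ be standard Gaussian in $\mathbb R^3$ and let $p=1/2$. Then $\mathcal Z$ contains every $v\ge(1,1,1)$, and $\mathcal V$ is its boundary. A line with direction $(1,-1,0)$ through a point of $\mathcal Z$ leaves $\mathcal Z$ on both sides, so $\operatorname{conv}\mathcal V=\mathcal Z$. Take

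$$X=[0,1]\times[0,3]^3,\qquad c(x)=x_0,\qquad g(x)=(x_1,x_2,x_3),\qquad \bar v=(2,2,2).$$

The assumptions of Section 2.1 hold. Choose $\kappa=1/2$, $t_k\equiv1$ and $u^1=0$.

Put $a_1=0$, $q^1=(0,0,2)$ and $v^1=\bar v$. For $k\ge2$ put $a_k=4^{-k}$ and

$$\begin{array}{lll}q^k=(2^{-k},0,1),& v^k=\bar v+(2^{k+1},0,-1)&\text{for odd }k,\\ q^k=(0,2^{-k},1),& v^k=\bar v+(0,2^{k+1},-1)&\text{for even }k.\end{array}$$

At $u^k$ the oracle returns $x^k=(a_k,\bar v-q^k)$ and $v^k$. Write $\Lambda^k(u):=\mathcal L((x^k,\bar v),u)=a_k+\langle q^k,u\rangle$. The disaggregate model with $B^k=\{k-1,k\}$ and $\tilde B^k=\{1,k\}$ is

$$M^k(u)=\min\{\Lambda^{k-1}(u),\Lambda^k(u)\}+\min\{0,\langle v^k-\bar v,u\rangle\}\qquad(k\ge2),$$

and we take $M^1=\Lambda^1$.

For $k\ge2$,

$$\Lambda^k(q^k)=1+2\cdot4^{-k}<1+4\cdot4^{-k}\le\Lambda^{k-1}(q^k),\qquad\langle v^k-\bar v,q^k\rangle=1 .$$

So $M^k=\Lambda^k$ near $q^k$. With the center at $0$, this gives $u^{k+1}=\hat s^k=q^k$, $A^k=\Lambda^k$ and $\hat z^{k+1}=(x^k,\bar v)$. In particular, Step 5 is respected.

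The value at the center is $0=\varphi(0)$. Hence $\hat e_k=a_k\ge0$ and $\delta^k>1$, while $\varphi_{u^{k+1}}=a_{k+1}\le1/16$. Every step is therefore null. The errors are bounded, because the trial points and their oracle values are.

All hypotheses stated in [1, Thms. 3.2 and 4.1] are met. Yet $\hat v^{k+1}-g(\hat x^{k+1})=q^k\to(0,0,1)$, so the primal pairs converge to a point that is infeasible in (2.1). □

### 4.2. The error at a dual limit point.

The next example satisfies every hypothesis of Theorem 3.2. It shows that $\eta^\infty$ cannot replace the error term in (iii).

*Example 4.2 (Cycling centers).* Let $\xi$ be standard Gaussian in $\mathbb R$ and let $p=1/2$, so that $\mathcal V=\{0\}$. Take $X=[0,2]\times[-1,1]$, $c(x)=x_1$ and $g(x)=x_2$. Then $\varphi(u)=-u$ for $u\ge0$. Every affine function with intercept in $[0,2]$ and slope in $[-1,1]$ is a possible cut.

Let $u^1,u^2,\dots$ repeat the cycle $0,1,4,3$. The differences $d_k:=u^{k+1}-u^k$ then repeat $1,3,-1,-3$. Choose $\kappa=1/2$ and

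$$f_k=1+\tfrac12\sum_{1\le i<k}10^{-i},\qquad L^k(u)=f_k+10^{-k}\,\frac{u-u^k}{d_k},\qquad t_k=10^kd_k^2 .$$

These are possible cuts. Take $M^1=L^1$ and $M^k=\min\{L^{k-1},L^k\}$ for $k\ge2$. Since $d_k/d_{k-1}\ge-1/3$,

$$L^{k-1}(u^{k+1})=f_k+10^{1-k}\Big(\frac12+\frac{d_k}{d_{k-1}}\Big)>f_k+10^{-k}=L^k(u^{k+1}).$$

So $M^k=L^k$ near $u^{k+1}$. With center $u^k$, the point $u^{k+1}$ solves (2.5), and $A^k=L^k$, $\delta^k=10^{-k}$, $\hat e_k=0$. As $f_{k+1}=f_k+\kappa\delta^k$, every step is serious.

The errors $\eta_{u^k}=f_k+u^k$ are bounded, and $\eta^\infty=19/18$. However, $4$ is a limit point of the centers, and $\varphi(0)-\varphi(4)=4>\eta^\infty$. □

## Concluding Remarks.

With the two provisos above, the primal and dual convergence theorem of [1] follows from inequality (3.2) and one elementary estimate for each kind of step. Example 4.1 shows that boundedness of the approximate *p*-efficient points cannot be dropped for the disaggregate model when cuts are discarded. We leave open whether it can be dropped in that situation for the aggregate or the partially exact model.
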